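# Removing the bias of K-fold cross validation with complex weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** K-fold cross-validation (CV) is biased because it trains on fewer observations than the final model. We show that the bias can be made exponentially small in $K$, with no additional fit, by giving the folds the training weights $1-\omega^k$, where $\omega=e^{2\pi\mathrm i/K}$. We treat regularized empirical risk minimization, gradient descent and stochastic gradient descent (SGD), in any dimension, for analytic convex losses. If the stability parameter satisfies $\beta\le n^{-\alpha}$ for some $\alpha>0$, a fixed number of folds estimates the full-sample risk at the rate $n^{-1/2}$ and reproduces the leave-one-out score up to $o(n^{-1/2})$. With real weights, order $\beta\sqrt n$ folds are necessary. For least squares SGD with $J$ epochs, $2J+1$ folds are exactly unbiased for leave-one-out, at every step size. We also obtain an oracle inequality for hyper-parameter selection with leading constant arbitrarily close to one.

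## 1 INTRODUCTION

A K-fold estimate measures the risk of models trained on a fraction $1-1/K$ of the sample, while the model in use is trained on all of it. Aghbalou, Portier and Sabourin (2023) studied this mismatch for $\beta$-uniformly stable learners. They bounded the bias by a term of order $n\beta/K$ and gave examples where it does not vanish. They then analyzed the correction of Burman (1989), with a bound of order $n^{-1/2}$ when $\beta=O(1/n)$.

That regime keeps the penalty $\lambda$, or the total step length, fixed as $n$ grows. A consistent kernel method has $\lambda\to0$, so that $\beta=1/(n\lambda)$ is much larger. Up to $\beta\approx n^{-1/2}$, even the training error is nearly root-$n$ accurate (Feldman and Vondrák, 2019; Bousquet et al., 2020). Beyond that point it fails, and so does K-fold with fixed $K$. Burman's correction fails beyond $\beta=n^{-1/4}$. This leads to the following question.

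- Can a fixed number of folds be as accurate as leave-one-out whenever the learner is stable at some polynomial rate?

For the learners considered here, the answer is negative if the folds receive real weights and positive if the weights may be complex. A held-out fold has weight zero. Real weights with mean one then have positive variance, which creates bias. In contrast, the three numbers $0,(3\pm\mathrm i\sqrt3)/2$ have mean one, and their squares also have mean one.

**Related Work on the Bias of K-fold CV.** Burman (1989) and Huang (2026) remove the leading bias term under classical asymptotics. Arlot (2008) and Arlot and Lerasle (2016) prove first-order optimality of corrected K-fold for projection estimators. Zou, Rahnama Rad and Maleki (2026) show that ordinary K-fold needs about $\sqrt n$ folds for high-dimensional ridge regression.

Another line of work computes or approximates leave-one-out through derivatives and recursions (Giordano et al., 2019; Rahnama Rad and Maleki, 2020; Luo et al., 2023; Nobel et al., 2024; Patil et al., 2024). Bellec and Tan (2024) estimate the risk of iterative methods under Gaussian designs. The estimator below only reruns the training algorithm $K$ times and evaluates held-out losses.

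Two classical ideas underlie it. Stefanski (1989) cancelled Gaussian measurement error with imaginary noise, and Lyness and Moler (1967) extracted Taylor coefficients by averaging over roots of unity. We know of no earlier use of complex weights to hold out data.

**Contributions and Outline.** Section 2 describes the setting, and Section 3 reduces the error of weighted K-fold to its bias. The main results follow.

1. Every real weighting of the folds has worst-case bias of order at least $\beta/K$ (Section 4).
2. With complex weights, the bound $n\beta/K$ becomes $(1+n\beta)\varepsilon^{K-1}$, where $\varepsilon$ is $\sqrt\beta$ up to factors in $K$ and $\log n$. For least squares we also obtain results that do not require small $\beta$ (Section 5).
3. The resulting selection rule competes with the best full-sample model, with a fast remainder (Section 6).

## 2 BACKGROUND, NOTATIONS AND WORKING ASSUMPTIONS

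### 2.1 Notations

The observations $O_i=(X_i,Y_i)$, $i\in[n]$, are independent with law $P$. The inputs lie in the unit ball of a real Hilbert space $H$, which covers all bounded kernels. Predictors have the form $x\mapsto\langle\theta,x\rangle$. We allow $\theta\in H+\mathrm iH$, the bracket being complex linear in $\theta$. The loss is $\ell(u,y)$, and $\ell_i(u)=\ell(u,Y_i)$.

We consider two families of learners with weights $w\in\mathbb C^n$. *Regularized empirical risk minimization* (RERM) solves

$$\theta=-\beta\sum_{i=1}^n w_i\,\ell_i'(\langle\theta,X_i\rangle)X_i,\qquad \beta=\frac1{n\lambda}.\tag{2.1}$$

This is the stationarity equation of $\frac1n\sum_i w_i\ell_i(\langle\theta,X_i\rangle)+\frac\lambda2\|\theta\|^2$ when the weights are real. A *gradient method* starts at $\theta_0=0$ and returns $\theta_T$, where

$$\theta_{t+1}=\theta_t-\sum_{i=1}^n a_{ti}w_i\,\ell_i'(\langle\theta_t,X_i\rangle)X_i,\qquad \beta=\max_i\sum_{t<T}a_{ti}.\tag{2.2}$$

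The schedule $a_{ti}\ge0$ is fixed in advance and satisfies $\sum_i a_{ti}\le1/5$. It may describe full-batch descent, mini-batches, or any realized order of SGD. For RERM we put $T=1$, $a_{0i}=\beta$ and $\theta_0=\theta_1=\theta$.

The output is denoted by $\theta(w)$, so the full-sample fit is $\theta(\mathbf 1)$. All runs use the hyper-parameters of this fit.

Draw fold labels $k_1,\dots,k_n$ independently and uniformly from $\mathbb Z/K\mathbb Z$, where $K\ge2$. A *pattern* is a vector $(v_0,\dots,v_{K-1})$ with $v_0=0$. Run $k$ uses the weights $w^k_i=v_{k_i-k}$, so it does not depend on the observations in fold $k$. The weighted K-fold estimate is

$$\widehat{\mathcal R}_{CV}=\operatorname{Re}\frac1n\sum_{i=1}^n\ell_i\big(\langle\theta(w^{k_i}),X_i\rangle\big).\tag{2.3}$$

Its target is $\mathcal R[\theta(\mathbf1)]$, where $\mathcal R[\theta]=\int\ell(\langle\theta,x\rangle,y)\,dP(x,y)$. With $e_i$ the $i$-th coordinate vector, the leave-one-out score is

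$$\widehat{\mathcal R}_{loo}=\frac1n\sum_i\ell_i(\langle\theta(\mathbf1-e_i),X_i\rangle).$$

### 2.2 Algorithmic Stability

For convex, Lipschitz and smooth losses, both families are uniformly stable with a constant proportional to $\beta$ (Bousquet and Elisseeff, 2002; Hardt et al., 2016). We call $\beta$ the stability parameter and work under two assumptions.

**Assumption 1 (Analytic loss).** There are $B,L,\rho,\mu>0$ with the following properties. For every $y$, the function $\ell(\cdot,y)$ is convex and differentiable on $\mathbb R$. It extends holomorphically to $U=\{u\in\mathbb C:\operatorname{dist}(u,[-B,B])<\rho\}$, where $|\ell|\le L$. Moreover $\mu\le\ell''\le1$ on $[-B,B]$.

The logistic loss qualifies for every $B$, as do the square and pseudo-Huber losses with bounded responses.

**Assumption 2 (Bounded predictions).** The full-sample run satisfies $|\langle\theta_t,X_i\rangle|\le B$ for all $t\le T$ and $i\in[n]$. It also satisfies $|\langle\theta_T,x\rangle|\le B$ for $P$-almost every $x$.

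This takes the place of the bounded loss assumption of Aghbalou et al. (2023). It concerns the ordinary real run only. Nothing is assumed about the complex runs.

By Cauchy's estimates there is $A=A(L,\rho)\ge1$ such that:

- $|\ell|,|\ell'|,|\ell'''|\le A$ within distance $\rho/2$ of $[-B,B]$;
- the $j$-th Taylor coefficients of $\ell$ and $\ell'$ at points of $[-B,B]$ have modulus at most $A^{j+1}$.

Set $r=\min(\rho/2,\mu/A)$ and $V=\{u:\operatorname{dist}(u,[-B,B])\le r/K\}$.

Two safeguards make (2.3) always well defined. First, call a solution of (2.1) or (2.2) *admissible* if $\langle\theta_t,X_i\rangle\in V$ whenever $t<T$ and $w_i\ne0$. A run returns its admissible solution if there is exactly one. Otherwise it *fails* and returns $0$. Second, in (2.3) and in $\mathcal R$, the loss is set to zero outside $U$. Section 4 and Theorem 5.3 concern the square loss and use neither safeguard.

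Throughout, $\delta\in(0,1/3]$, and constants $C,C',C_1$ depend only on $L,\rho,\mu$.

## 3 UPPER BOUND FOR WEIGHTED K-FOLD RISK ESTIMATION

Write $\mathcal R_k=\operatorname{Re}\mathcal R[\theta(w^k)]$ and define

$$\mathrm{Bias}=\frac1K\sum_k\mathcal R_k-\mathcal R[\theta(\mathbf1)].$$

**Theorem 3.1.** *Under Assumption 1, for any pattern, with probability at least $1-2\delta$,*

$$\big|\widehat{\mathcal R}_{CV}-\mathcal R[\theta(\mathbf1)]\big|\le|\mathrm{Bias}|+4L\sqrt{\frac{K\log(2/\delta)}n}.$$

*Proof.* Let $n_k$ be the size of fold $k$. Let $S_k$ be the sum of the real parts of its held-out losses, centered at $\mathcal R_k$. Given the labels, Hoeffding's lemma yields $\mathbb Ee^{sS_k}\le e^{s^2L^2n_k/2}$. Hölder's inequality and $(\sum_k\sqrt{n_k})^2\le Kn$ give $\mathbb Ee^{s\sum_kS_k}\le e^{s^2L^2Kn/2}$. Hence $|\sum_kS_k|/n\le L\sqrt{2K\log(2/\delta)/n}$ with probability at least $1-\delta$.

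Next, McDiarmid's inequality gives, with probability at least $1-\delta$,

$$W:=\sum_k\Big|\frac{n_k}n-\frac1K\Big|\le\sqrt{\frac Kn}+\sqrt{\frac{2\log(1/\delta)}n}.\tag{3.1}$$

The error is at most $|\mathrm{Bias}|+|\sum_kS_k|/n+LW$. ∎

## 4 LOWER BOUND FOR THE K-FOLD ERROR WITH REAL WEIGHTS

Real patterns include ordinary K-fold and every rescaling of its penalty or step sizes. None of them removes the bias.

Consider one pass of SGD with constant step $\beta$ and loss $(u-y)^2/2$. Let $X$ be uniform on $D$ orthonormal vectors. Under $P_1$ the response equals $1$, and under $P_2$ it is an independent uniform sign. Both assumptions hold with $B=1$.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $1/n\le\beta\le1/5$ and $D=\lceil n\beta\rceil$. For every $K\ge2$ and every real pattern, under at least one of $P_1$ and $P_2$,*

$$\Big|\mathbb E\big[\widehat{\mathcal R}_{CV}-\mathcal R[\theta(\mathbf1)]\big]\Big|\ge\frac{c\beta}K-\frac1n.$$

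*Sketch of proof.* Small bias under both laws forces the first two moments of the pattern to be close to one. This is incompatible with $v_0=0$. See Appendix C.1. ∎

Root-$n$ accuracy with real weights therefore requires $K\gtrsim\beta\sqrt n$.

**Remark 4.1 (Burman's correction).** Let $D\to\infty$ in the same example. The risk tends to $1/2$, and an observation with weight $w$ has loss $(1-\beta w)^2/2$. The training error is thus wrong by order $\beta$.

Burman's estimate adds the full-sample training error to K-fold and subtracts the mean loss of the $K$ fits on the whole sample. With equal folds and the usual weights $K/(K-1)$, it tends to

$$\frac12-\frac{\beta^2}{2(K-1)}.$$

It needs $K\gtrsim\beta^2\sqrt n$ for root-$n$ accuracy.

## 5 COMPLEX K-FOLD WITH STABLE LEARNERS

From now on we use the pattern

$$v_k=1-\omega^k,\qquad\omega=e^{2\pi\mathrm i/K}.\tag{5.1}$$

It satisfies $K^{-1}\sum_kv_k^j=1$ for all $j<K$. With $\xi_i=\omega^{k_i}$ we have $w^k=\mathbf1-\omega^{-k}\xi$. The $K$ hold-out runs thus lie on a circle in weight space whose center is the full-sample run.

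**Fact 5.1.** *If $F$ is holomorphic and bounded by $M$ on $\{|\tau|\le R\}$, with $R>1$, then*

$$\Big|\frac1K\sum_kF(\omega^{-k})-F(0)\Big|\le\frac M{R^K-1}.$$

Indeed, averaging removes every Taylor term whose degree is not a multiple of $K$, and Cauchy's estimate bounds the others.

### 5.1 Analytic Losses

Passing from $\mathbf1$ to $w^k$ changes every weight by a unit amount. Uniform stability only bounds the resulting change of a prediction by order $n\beta$. The main work is to show that the term of degree $d$ has size about $\beta^{d/2}$, whatever the dimension and the data. For a sufficiently large constant $C$, set

$$\varepsilon=\sqrt{CK^4\beta\log(8nT/\delta)},\qquad b=(1+n\beta)\,\varepsilon^{K-1}.\tag{5.2}$$

**Theorem 5.1.** *Suppose that Assumption 1 holds and that $b\le1$. Fix any data set satisfying Assumption 2. With probability at least $1-\delta$ over the folds, no run fails and*

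$$|\mathrm{Bias}|\le(1+n\beta)\,\varepsilon^{K-1}+\frac{2L}n.$$

*Sketch of proof.* Expand $\theta(\mathbf1-\zeta)$ in homogeneous polynomials of $\zeta$. An energy estimate and a product inequality bound their coefficients. Monomials of degree below $K$ are orthonormal in $\xi$, so these bounds also control the values at $\xi$.

The identity $|v_k|^2=2\operatorname{Re}v_k$ makes the complex gradient steps nonexpansive and the complex RERM equation strongly monotone. The actual runs therefore stay close to their Taylor polynomials. Averaging over the runs cancels degrees $1,\dots,K-1$. See Appendices B and C.2. ∎

**Corollary 5.1.** *Suppose that both assumptions hold almost surely. Fix $\alpha\in(0,1]$ and an integer $K>3/\alpha-1$. Let $\beta\le n^{-\alpha}$, and let $T$ and $1/\delta$ grow at most polynomially in $n$. For $n$ large enough, with probability at least $1-3\delta$,*

$$\big|\widehat{\mathcal R}_{CV}-\mathcal R[\theta(\mathbf1)]\big|\le5L\sqrt{\frac{K\log(2/\delta)}n}.$$

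*Proof.* Up to logarithmic factors, $b$ is at most $n^{1-\alpha(K+1)/2}$. Thus $b=o(n^{-1/2})$. Apply Theorems 3.1 and 5.1. ∎

**Remark 5.1.** Much weaker stability suffices if $K$ grows slowly. If $\beta\le c/\log^5n$ for a small enough $c$, then $K=\lceil2\log n\rceil$ gives $\varepsilon\le1/e$ and $b=O(1/n)$.

The next result compares the estimate with leave-one-out on a fixed data set. It needs no sampling model.

**Theorem 5.2.** *Under the conditions of Theorem 5.1, there is a function $Z$ of the folds with $\mathbb EZ^2\le C'\beta/n$ such that, with probability at least $1-\delta$,*

$$\big|\widehat{\mathcal R}_{CV}-\widehat{\mathcal R}_{loo}\big|\le Z+b.$$

*Sketch of proof.* At degree $d$, any character of the fold labels occurs in at most $d+1$ of the $n$ differences of losses. These differences are therefore almost orthogonal. See Appendix C.3. ∎

**Discussion.** In the setting of Corollary 5.1, the two scores differ by $o_P(n^{-1/2})$. Any central limit theorem for leave-one-out at that scale transfers to complex K-fold. For example, at $\beta=n^{-1/5}$, fifteen complex folds suffice. Real weights need order $n^{3/10}$ folds, and Burman's correction needs order $n^{1/10}$.

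### 5.2 Least Squares without Small $\beta$

**Theorem 5.3.** *Let $\ell(u,y)=(u-y)^2/2$.*

*(i) Consider a gradient method that uses each observation in at most $J$ steps. If $K>2J$, then for every data set and all step sizes, the expectation of $\widehat{\mathcal R}_{CV}$ over the folds equals $\widehat{\mathcal R}_{loo}$.*

*(ii) Consider RERM. Suppose that the empirical and population second-moment operators of $X$ have norm at most $\kappa\lambda$, with $\kappa\ge1$. Suppose also that the empirical and population second moments of $Y$ are at most one. Then, for every assignment of folds,*

$$|\mathrm{Bias}|\le\frac{18\kappa^2}{(1+\frac1{2\kappa})^K-1}.$$

*Proof.* (i) A step raises the degree of the iterate in $w_j$ by at most one, and only if it uses $O_j$. Each loss is therefore a polynomial of degree at most $2J<K$ in each weight. In the run that holds out $O_i$, the other weights are independent and satisfy $\mathbb Ew_j^d=1$ for $d<K$. Taking expectations replaces all of them by one.

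(ii) Let $|\tau|\le1+1/(2\kappa)$ and $w=\mathbf1-\tau\xi$. The operator $\lambda I+\frac1n\sum_iw_iX_i\otimes X_i$ has Hermitian part at least $\lambda/2$. Also $\|\frac1n\sum_iw_iY_iX_i\|\le\frac52\sqrt{\kappa\lambda}$. Hence $\theta(w)$ is holomorphic in $\tau$, with norm at most $5\sqrt{\kappa/\lambda}$. It follows that $|\mathcal R[\theta(w)]|\le(1+5\kappa)^2/2\le18\kappa^2$. Apply Fact 5.1. ∎

Part (i) shows that three complex folds are exactly unbiased for leave-one-out in the example of Section 4. Part (ii) covers ridge regression with dimension proportional to $n$, where $\beta$ and $\kappa$ are constants. There, $O(\log n)$ folds reduce the bias to $1/n$, while the bias of ordinary K-fold is of order $1/K$ (Zou et al., 2026).

## 6 APPLICATION TO HYPER-PARAMETER SELECTION

Consider a finite family $\mathcal M$ of learners, possibly with different kernels, penalties or schedules. They share the loss, satisfy both assumptions almost surely, and have parameters at most $\beta$ and $T$.

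Let $f^*(x)$ minimize $\mathbb E[\ell(u,Y)\mid X=x]$ over $u\in[-B,B]$. Let $\mathcal E_m$ be the excess risk over $f^*$ of the full-sample fit of learner $m$. Let $\widehat m$ minimize the complex K-fold score. Define $\varepsilon$ and $b$ by (5.2) with $\delta/|\mathcal M|$ in place of $\delta$, and put

$$s_n=\frac{K\log(2K|\mathcal M|/\delta)}n.$$

**Proposition 6.1.** *If $b\le1$, then with probability at least $1-3\delta$, for all $\gamma\in(0,1]$,*

$$\mathcal E_{\widehat m}\le(1+\gamma)\min_{m\in\mathcal M}\mathcal E_m+C'\Big(\frac{s_n}\gamma+\varepsilon\sqrt{s_n}+b\Big).$$

The proof is in Appendix C.4.

**Discussion.** Suppose that $\beta=n^{-\alpha}$, that $K\ge3/\alpha$ is fixed, and that $|\mathcal M|$, $T$ and $1/\delta$ are polynomial in $n$. For fixed $\gamma$, the remainder is of order $\sqrt{\beta/n}$ up to logarithms. The selected model is thus first-order optimal whenever the oracle excess risk dominates this remainder. For $\alpha<1$, that includes excess risks of order $\beta$, the scale at which real weights are biased.

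## 7 CONCLUSION

Holding out a fixed fraction of the data need not cause a noticeable bias. With the weights (5.1), the $K$ fits surround the full-sample fit, and their risks average to its risk up to a term exponentially small in $K$.

The method requires a learner that can be run in complex arithmetic. The results do not cover the hinge loss, the $0$–$1$ loss or the Lasso. We do not claim that the threshold $3/\alpha-1$ is optimal, and we have not studied the method numerically.

## A MAIN TOOLS

**Proposition A.1** (O'Donnell, 2014, Theorem 10.21). *Let $\xi_1,\dots,\xi_n$ be independent and uniform on a set of size $K$. If $Q$ is a sum of functions that each depend on at most $d$ coordinates, then $\|Q(\xi)\|_{L^q}\le(qK)^{d/2}\|Q(\xi)\|_{L^2}$ for $q\ge2$.*

The complex case follows from the real one by the triangle inequality in $L^{q/2}$, applied to $(\operatorname{Re}Q)^2+(\operatorname{Im}Q)^2$.

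An *array* is a family indexed by the pairs $\nu=(t,i)$ with $0\le t<T$ and $i\in[n]$. Arrays are multiplied entrywise, and a vector $\zeta\in\mathbb C^n$ is identified with the array $\zeta_{(t,i)}=\zeta_i$. Put $\|p\|_a^2=\sum_\nu a_\nu|p_\nu|^2$. Note that $\sum_\nu a_\nu\le n\beta$.

For a homogeneous polynomial $Q=\sum_mQ_m\zeta^m$ of degree $d$, put

$$|Q|^2=\sum_m|Q_m|^2,\qquad[Q]=|Q|/\sqrt{d!}.$$

For an array $p$ of homogeneous polynomials of a common degree, put

$$N(p)=\sup_{\|\varphi\|_a\le1}\Big[\sum_\nu a_\nu\varphi_\nu p_\nu\Big].$$

**Lemma A.1.** *We have $[QQ']\le[Q][Q']$, $N(pp')\le N(p)\max_\nu[p'_\nu]$ and $N(\zeta)\le\sqrt\beta$.*

*Proof.* Let the two degrees be $d$ and $d'$. A multi-index of size $d+d'$ splits into multi-indices of sizes $d$ and $d'$ in at most $\binom{d+d'}d$ ways. Cauchy–Schwarz gives the first claim. In the same way, for $\|\varphi\|_a\le1$,

$$\begin{aligned}
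\Big|\sum_\nu a_\nu\varphi_\nu p_\nu p'_\nu\Big|^2
&\le\binom{d+d'}d\sum_{m'}\Big|\sum_\nu a_\nu(\varphi_\nu p'_{\nu,m'})\,p_\nu\Big|^2\\
&\le\binom{d+d'}d\,d!\,N(p)^2\sum_{m'}\sum_\nu a_\nu|\varphi_\nu|^2|p'_{\nu,m'}|^2\\
&\le(d+d')!\,N(p)^2\max_\nu[p'_\nu]^2.
\end{aligned}$$

The last claim follows from $\sum_i|\sum_ta_{ti}\varphi_{ti}|^2\le\beta\|\varphi\|_a^2$. ∎

**Lemma A.2.** *Let $g$ be holomorphic and bounded by $A$ on $\{|s|\le\rho/2\}$. Let $s(\tau)=\sum_{d=1}^{K-1}s_d\tau^d$ with $|s_d|\le\eta^d$. Put $c_0=\min(1/2,\rho/4)$ and suppose that $R=c_0/\eta\ge2$. Then the Taylor coefficients $g_d$ of $g\circ s$ satisfy, for every $j$,*

$$\Big|g(s(1))-\sum_{d<j}g_d\Big|\le2AR^{-j}.$$

*Proof.* For $|\tau|\le R$ we have $|s(\tau)|\le2c_0\le\rho/2$. Thus $|g_d|\le AR^{-d}$, and we sum over $d\ge j$. ∎

## B INTERMEDIATE RESULTS

For a trajectory $\theta=(\theta_t)_{t\le T}$, let $u(\theta)$ be the array $\langle\theta_t,X_i\rangle$. For an array $p$, define a trajectory $\Theta[p]$ by

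$$\Theta_t[p]=-\sum_{s<t}\sum_ia_{si}p_{si}X_i\quad\text{(gradient methods)},\qquad
\Theta_0[p]=\Theta_1[p]=-\beta\sum_ip_{0i}X_i\quad\text{(RERM)}.$$

Both learners then take the form

$$\theta=\Theta\big[w\,\ell'(u(\theta))\big].\tag{B.1}$$

All vectors belong to the finite-dimensional complex span of the $X_i$. We will use the following consequence of $\sum_ia_{ti}\le1/5$. For any vector $\Delta$ and scalars $g_i$, with $h_i=\langle\Delta,X_i\rangle$,

$$\Big\|\Delta-\sum_ia_{ti}g_iX_i\Big\|^2\le\|\Delta\|^2+\sum_ia_{ti}\Big(-2\operatorname{Re}(\bar h_ig_i)+\frac{|g_i|^2}5\Big).\tag{B.2}$$

**Lemma B.1 (Linear response).** *Let $c$ be an array with entries in $[\mu,1]$. For every array $p$, the system $\Delta=\Theta[ch+p]$, $h=u(\Delta)$, has a unique solution. With $\Lambda=2/\mu$, it satisfies*

$$\|h\|_a\le\Lambda\|p\|_a,\qquad\max_t\|\Delta_t\|\le\Lambda\|p\|_a.$$

*Proof.* For gradient methods the system is a recursion. For RERM its operator is $I+\beta\sum_ic_iX_i\otimes X_i$, which is invertible. Put $g=ch+p$. Entrywise,

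$$-2\operatorname{Re}(\bar hg)+\frac{|g|^2}5\le-2c|h|^2+\frac c2|h|^2+\frac2c|p|^2+\frac25\big(c|h|^2+|p|^2\big)\le-\mu|h|^2+\frac3\mu|p|^2.$$

For gradient methods, insert this in (B.2) and sum over the steps. For RERM, use $2\|\Delta_0\|^2=-2\beta\sum_i\operatorname{Re}(\bar h_ig_i)$. In both cases $\max_t\|\Delta_t\|^2$ and $\mu\|h\|_a^2$ are at most $(3/\mu)\|p\|_a^2$. ∎

**Lemma B.2 (Stability of complex runs).** *Let each $w_i$ belong to $\{1,v_0,\dots,v_{K-1}\}$. Suppose that*

$$\tilde\theta=\Theta\big[w\,\ell'(u(\tilde\theta))+e\big],$$

*that all entries of $u(\tilde\theta)$ are within $r/(2K)$ of $[-B,B]$, and that $\sigma:=\sum_\nu a_\nu|e_\nu|\le r/(2K)$. Then (B.1) has a unique admissible solution $\theta$, and $\max_t\|\theta_t-\tilde\theta_t\|\le\sigma$.*

*Proof.* Let $u,u'\in V$. Integrate $\ell_i''$ along the segment between them, and compare each point with its projection on $[-B,B]$. This gives

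$$w_i(\ell_i'(u)-\ell_i'(u'))=z(u-u'),\qquad z=w_i(c+c'),$$

where $c\in[\mu,1]$ and $|c'|\le Ar/K\le c/K$.

If $w_i=v_k\ne0$, then $\operatorname{Re}w_i=|w_i|^2/2$ and $|w_i|\ge2\sin(\pi/K)\ge4/K$. Hence $\operatorname{Re}z\ge c|w_i|^2/4$. This inequality also holds for $w_i\in\{0,1\}$. Since $|z|^2\le\frac94c|w_i|^2$, we obtain

$$|z|^2\le9\operatorname{Re}z.\tag{B.3}$$

By (B.2) and (B.3), a gradient step is nonexpansive on the set of vectors whose predictions lie in $V$. Induction on $t$ proves the claim for gradient methods.

For RERM, put $\Phi(\theta)=\theta+\beta\sum_iw_i\ell_i'(\langle\theta,X_i\rangle)X_i$. By (B.3), this map is $1$-strongly monotone on the set defined by the admissibility constraints, for the real part of the Hermitian product. This gives uniqueness. The ball of radius $\sigma$ about $\tilde\theta_0$ lies in that set, and $\|\Phi(\tilde\theta_0)\|\le\sigma$. Thus $\Phi$ has a nonnegative outward component on the boundary of the ball. Brouwer's theorem gives a zero in the ball. ∎

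For weights in $\{0,1\}$, the admissible solution is real, by uniqueness and conjugation. It is therefore the ordinary fit.

Let $\theta^0$ be the full-sample trajectory. Near $\zeta=0$, equation (B.1) with $w=\mathbf1-\zeta$ has a holomorphic solution through $\theta^0$. This follows by composition for gradient methods, and from the implicit function theorem for RERM. Write this solution and its loss at $o=(x,y)$ as

$$\theta^0+\sum_{d\ge1}\Delta^{(d)}(\zeta),\qquad\sum_{d\ge0}P_d(\zeta;o),$$

where the terms are homogeneous of degree $d$. We only consider points $o$ with $\|x\|\le1$ and $|\langle\theta_T^0,x\rangle|\le B$.

**Lemma B.3 (Taylor coefficients).** *With $C_1=16\Lambda^2A^4$, for all $d\ge1$, $t\le T$ and $\|x\|\le1$,*

$$\big[\langle\Delta_t^{(d)},x\rangle\big]\le(C_1\sqrt\beta)^d,\qquad[P_d(\cdot\,;o)]\le2A(C_1\sqrt\beta)^d.$$

*Proof.* We use Cauchy's method of majorants. Put $h^{(d)}=u(\Delta^{(d)})$ and $h=\sum_dh^{(d)}$. Expand $\ell'(u(\theta^0)+h)=\sum_jc_jh^j$ entrywise. The array $c_1$ has entries in $[\mu,1]$. The degree $d$ part of (B.1) is

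$$\Delta^{(d)}=\Theta[c_1h^{(d)}+p^{(d)}],$$

where $p^{(d)}$ is the degree $d$ part of

$$-\zeta\sum_{j\ge0}c_jh^j+\sum_{j\ge2}c_jh^j.\tag{B.4}$$

Only $h^{(1)},\dots,h^{(d-1)}$ occur in $p^{(d)}$.

Let $M_d=\Lambda N(p^{(d)})$. In Lemma B.1, the linear functionals $p\mapsto\langle\Delta_t,x\rangle$ and $p\mapsto\sum_\nu a_\nu\varphi_\nu h_\nu$, with $\|\varphi\|_a\le1$, have norm at most $\Lambda$. Each can therefore be written as $p\mapsto\sum_\nu a_\nu\varphi'_\nu p_\nu$ with $\|\varphi'\|_a\le\Lambda$. Consequently,

$$\big[\langle\Delta_t^{(d)},x\rangle\big]\le M_d,\qquad\max_\nu[h_\nu^{(d)}]\le M_d,\qquad N(h^{(d)})\le M_d.$$

Set $s=1/(C_1\sqrt\beta)$, $S_*=1/(4\Lambda A^3)$ and $S_l=\sum_{1\le d\le l}M_ds^d$. We show by induction that $S_l\le S_*$, starting from $S_0=0$. If $S_l\le S_*$, then $AS_l\le1/2$. Lemma A.1 applied to (B.4) gives

$$S_{l+1}\le\Lambda\Big(\sqrt\beta\,s\sum_{j\ge0}A^{j+1}S_l^j+\sum_{j\ge2}A^{j+1}S_l^j\Big)\le\frac{2\Lambda A}{C_1}+2\Lambda A^3S_*^2=S_*.$$

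Hence $M_d\le s^{-d}$, which is the first claim. Expanding $\ell$ and using Lemma A.1 again gives $\sum_d[P_d]s^d\le\sum_jA^{j+1}S_*^j\le2A$. ∎

Put $q=\log(8nT/\delta)$ and $\eta=eC_1K\sqrt{q\beta}$. Call a pair $(t,x)$ *good for $\zeta$* if

$$|\langle\Delta_t^{(d)}(\zeta),x\rangle|\le\eta^d\qquad\text{for }1\le d<K.$$

**Lemma B.4 (Polynomial approximation).** *Suppose that $b\le1$. Let every coordinate of $\zeta$ be zero or a $K$-th root of unity, and suppose that all pairs $(t,X_i)$ with $t<T$ are good for $\zeta$. Then the run with weights $\mathbf1-\zeta$ does not fail. If $(T,x)$ is also good, its loss $\ell_\zeta(o)$ at $o=(x,y)$ satisfies*

$$\Big|\ell_\zeta(o)-\sum_{d<K}P_d(\zeta;o)\Big|\le\frac b2,\qquad|\ell_\zeta(o)-P_0(o)|\le\varepsilon+b.$$

*Proof.* Let $c_0$ and $R=c_0/\eta$ be as in Lemma A.2. Then $1/R=\gamma_0\varepsilon/K$, where $\gamma_0=eC_1/(c_0\sqrt C)$ can be made as small as needed by the choice of $C$ in (5.2). Since $b\le1$, we have $\varepsilon\le1$. Thus

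$$R\ge2,\qquad\eta\le\frac{\gamma_0\varepsilon}K,\qquad(1+n\beta)R^{1-K}\le\frac{\gamma_0b}K.$$

Let $\tilde\theta=\theta^0+\sum_{1\le d<K}\Delta^{(d)}(\zeta)$. At good pairs, its predictions are within $2\eta$ of those of $\theta^0$.

For each $\nu=(t,i)$, apply Lemma A.2 to $g=\ell_i'(u_\nu(\theta^0)+\cdot)$ and $s_d=h_\nu^{(d)}(\zeta)$. Call the resulting arrays of coefficients $g_d$. Summing the parts of degree below $K$ in (B.1) gives

$$\tilde\theta=\Theta\Big[\sum_{d<K}g_d-\zeta\sum_{d<K-1}g_d\Big].$$

Thus $\tilde\theta$ satisfies the equation of Lemma B.2 with $|e_\nu|\le2AR^{-K}+2AR^{1-K}\le3AR^{1-K}$. It follows that

$$\sigma\le3An\beta R^{1-K}\le3A\gamma_0b/K.$$

For small $\gamma_0$, Lemma B.2 applies. The run succeeds, and its output is within $\sigma$ of $\tilde\theta_T$.

If $(T,x)$ is good, both predictions at $x$ lie in $V$, so their losses differ by at most $A\sigma$. By Lemma A.2, the loss of $\tilde\theta_T$ is within $2AR^{-K}$ of $\sum_{d<K}P_d(\zeta;o)$. It is also within $2A\eta$ of $P_0(o)$. Both claims follow for small $\gamma_0$. ∎

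## C DETAILED PROOFS

### C.1 Proof of Theorem 4.1

Let $m_j=K^{-1}\sum_kv_k^j$. Since the pattern is real and $v_0=0$, Cauchy–Schwarz gives

$$m_2\ge\frac K{K-1}m_1^2.\tag{C.1}$$

Fix a held-out observation. The other $n-1$ observations have independent weights, uniform on the pattern. Each has the same input as the held-out one with probability $1/D$. In that case it changes the prediction $u$ into $(1-\beta w)u+\beta wY$. Put

$$s=1-\frac1D+\frac{\mathbb E(1-\beta w)^2}D=1-\frac{2\beta m_1-\beta^2m_2}D\ge0,\qquad G(s)=\sum_{j=0}^{n-2}s^j.$$

Iterating the second-moment recursion gives

$$2\,\mathbb E_{P_1}\widehat{\mathcal R}_{CV}=s^{n-1},\qquad2\,\mathbb E_{P_2}\widehat{\mathcal R}_{CV}=1+\frac{\beta^2m_2}DG(s).\tag{C.2}$$

The same formulas hold for leave-one-out with $m_1=m_2=1$. Let $s_0$ be the corresponding value of $s$. Then $1-2/n\le s_0\le1$, and $s_0^{n-1}\ge1/8$ because $n\ge5$. Since $D\le2n\beta$, we also have $\beta^2G(s_0)/D\ge\beta/20$. One more step of the recursion shows that the expected full-sample risk is within $1/n$ of $\mathbb E\widehat{\mathcal R}_{loo}$ under both laws.

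Suppose that both quantities in (C.2) are within $\gamma\beta/K$ of their leave-one-out values, for a small absolute constant $\gamma$. The implied constants below are absolute.

The first formula gives $(s/s_0)^{n-1}=1+O(\gamma/K)$. Therefore

$$|s-s_0|=O\Big(\frac\gamma{Kn}\Big),\qquad\frac{G(s)}{G(s_0)}=1+O(\gamma/K).$$

The second formula then gives $m_2=1+O(\gamma/K)$. Finally,

$$|2\beta(m_1-1)-\beta^2(m_2-1)|=D|s-s_0|=O(\gamma\beta/K),$$

so $m_1=1+O(\gamma/K)$. For small $\gamma$ this contradicts (C.1). Take $c=\gamma/2$. ∎

### C.2 Proof of Theorem 5.1

Fix $(t,x)$ and $1\le d<K$, and let $Q=\langle\Delta_t^{(d)},x\rangle$. The monomials of $Q$ are orthonormal under the law of $\xi$. Proposition A.1 and Lemma B.3 give

$$\|Q(\xi)\|_{L^q}\le(qK)^{d/2}\sqrt{d!}\,(C_1\sqrt\beta)^d\le(\eta/e)^d.$$

By Markov's inequality, $(t,x)$ fails to be good for $\xi$ with probability at most

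$$\sum_{d\ge1}e^{-qd}\le2e^{-q}=\frac\delta{4nT}.$$

A union bound and another use of Markov's inequality show that the following event $\mathcal G$ has probability at least $1-\delta$:

- every pair $(t,X_i)$ with $t\le T$ is good;
- the set of $x$ for which $(T,x)$ is not good has $P$-measure at most $1/n$.

By homogeneity, the good pairs are the same for every rotation $\omega^{-k}\xi$. On $\mathcal G$, Lemma B.4 therefore applies to all $K$ runs. For $1\le d<K$,

$$\frac1K\sum_kP_d(\omega^{-k}\xi;o)=P_d(\xi;o)\,\frac1K\sum_k\omega^{-kd}=0.$$

At a good test point, the average loss of the $K$ runs is thus within $b/2$ of the full-sample loss $P_0(o)$. The remaining test points contribute at most $2L/n$ to the bias. ∎

### C.3 Proof of Theorem 5.2

For a homogeneous polynomial $Q$, the value $Q(e_i)$ is one of its coefficients, so $|Q(e_i)|\le|Q|$. By Lemma B.3, every pair is good for $e_i$.

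On $\mathcal G$, apply Lemma B.4 at $O_i$, first with $\zeta=\xi/\xi_i$ and then with $\zeta=e_i$. This yields

$$\big|\widehat{\mathcal R}_{CV}-\widehat{\mathcal R}_{loo}\big|\le b+\sum_{d=1}^{K-1}|Z_d|,\qquad
Z_d=\frac1n\sum_i\Big(\xi_i^{-d}P_d(\xi;O_i)-P_d(e_i;O_i)\Big).$$

The $i$-th summand is a combination of the characters $\xi^{m-de_i}$, where $m$ has size $d$ and $m\ne de_i$. Modulo $K$, the exponent of such a character has at most $d+1$ nonzero coordinates, and $i$ is one of them. The character and $i$ together determine $m$. Each character therefore comes from at most $d+1$ pairs $(i,m)$.

Orthogonality, Cauchy–Schwarz and Lemma B.3 give

$$\mathbb E|Z_d|^2\le\frac{d+1}{n^2}\sum_i|P_d(\cdot\,;O_i)|^2\le\frac{4A^2(d+1)!}n(C_1^2\beta)^d.$$

Here $(d+1)!\le2K^{d-1}$. Also $C_1^2K\beta\le1/4$, since $\varepsilon\le1$ and $C$ is large. Summing the $L^2$ norms shows that $Z=\sum_d|Z_d|$ satisfies $\mathbb EZ^2\le C'\beta/n$. ∎

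### C.4 Proof of Proposition 6.1

Work on the intersection of (3.1) with the events $\mathcal G$ of all learners, each taken at level $\delta/|\mathcal M|$. This intersection has probability at least $1-2\delta$. The constant $C'$ may increase from line to line.

Let $g_{mk}(o)$ be the real part of the loss of run $k$ of learner $m$, minus $\ell(f^*(x),y)$. Then $|g_{mk}|\le2L$. By strong convexity on $[-B,B]$, the squared $L^2(P)$ distance from the full-sample predictor to $f^*$ is at most $2\mathcal E_m/\mu$. The second claim of Lemma B.4 gives

$$Pg_{mk}^2\le C'\Big(\mathcal E_m+\varepsilon^2+b^2+\frac1n\Big),\qquad|Pg_{mk}-\mathcal E_m|\le\varepsilon+b+\frac{2L}n.\tag{C.3}$$

Let $\Xi=\frac1n\sum_i\ell(f^*(X_i),Y_i)$, which does not depend on $m$. For each $(m,k)$, apply Bernstein's inequality to fold $k$, conditionally on the labels and on the other folds. Outside a further event of probability $\delta$, for all $m$,

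$$\Big|\widehat{\mathcal R}_{CV}^{(m)}-\Xi-\sum_k\frac{n_k}nPg_{mk}\Big|\le C'\Big(\sqrt{s_n\max_kPg_{mk}^2}+s_n\Big).$$

Moreover,

$$\sum_k\frac{n_k}nPg_{mk}-\mathcal E_m=\mathrm{Bias}^{(m)}+\sum_k\Big(\frac{n_k}n-\frac1K\Big)(Pg_{mk}-\mathcal E_m).$$

Combine these two displays with (C.3), (3.1) and Theorem 5.1. For all $m$ and all $\gamma\in(0,1]$,

$$\big|\widehat{\mathcal R}_{CV}^{(m)}-\Xi-\mathcal E_m\big|
\le C'\big(\sqrt{s_n\mathcal E_m}+s_n+\varepsilon\sqrt{s_n}+b\big)
\le\frac\gamma3\mathcal E_m+C'\Big(\frac{s_n}\gamma+\varepsilon\sqrt{s_n}+b\Big).$$

Apply this to $\widehat m$ and to a minimizer of $\mathcal E_m$. The result follows from $(1+\gamma/3)/(1-\gamma/3)\le1+\gamma$. ∎
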